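# Computing and Maximizing the Best Possible Influence Bounds in Triggering Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge probabilities of a triggering model do not determine its influence function, since edges entering the same node may be correlated. We study the smallest and largest influence consistent with given edge probabilities. The smallest is attained by one explicit model, so it may be estimated by simulation and approximately maximized by a greedy algorithm. For the largest, we prove a dichotomy. Call a node *tame* if its incoming probabilities in $(0,1)$ sum to at most 1, or if their complements do. If every node is tame, the largest influence is also attained by one explicit model. If any one fixed type of node that is not tame is allowed alongside linear threshold nodes, the largest influence need not be submodular, and it is NP-hard to approximate within $n^{1-\epsilon}$ on acyclic networks with $n$ nodes. For arbitrary networks, we find a sharp threshold. One can efficiently estimate a value lying between the largest influence with and without random immunization of the nodes that are not tame, at rate $1/e$. At any smaller fixed rate, this task is NP-hard.

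## 1 Introduction

Stochastic models of contagion describe how diseases, opinions, and products move through a network. A basic quantity is the *influence* of a seed set, which is the expected number of nodes it eventually infects. Kempe et al. [13] introduced the class of triggering models, which contains the linear threshold and independent cascade models. They proved that influence is submodular throughout this class.

Specifying a triggering model requires a distribution over subsets of the in-neighbors of each node. Observations of isolated exposures reveal much less, namely the matrix $B$ of probabilities with which one node infects another on its own. Khim, Jog, and Loh [14] showed that $B$ already yields upper and lower bounds on influence that hold in every triggering model, and they asked how far apart these bounds are. Other bounds [1, 15] and a recent approximation scheme for connection probabilities [10] address the independent cascade model.

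The bounds of [14] suggest a different question: *what are the best bounds that depend only on $B$, and can they be computed?* We show that the two directions behave very differently. The best lower bound is always the influence function of an explicit model. The best upper bound has this property when every node satisfies a simple local condition. Our main result is that every violation of the condition leads to inapproximability within $n^{1-\epsilon}$. This includes networks in which no node has incoming weight above $1+\delta$. Thus, seeding for the least favorable correlations is no harder than ordinary influence maximization, while choosing even one seed for the most favorable correlations is intractable.

The closest earlier work is by Chen et al. [5], who minimize influence over *all* joint distributions of the edges with given marginals. Zemel [20] studied bounds of this kind for network reliability. Those formulations discard the independence between nodes that defines a triggering model, and the resulting lower bound can be smaller than ours by a factor of order $n/\log n$. Robust influence maximization [12] treats uncertain edge weights or an explicit list of models. At a single node, our upper bound problem is an instance of computing the concave closure of a submodular function, for which hardness results and a $(1-1/e)$ correlation gap are known [2, 3, 4]. That hardness requires a growing number of inputs. In our dichotomy, each node that is not tame has a fixed number of inputs, and the difficulty comes from interactions between nodes.

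Section 2 fixes notation. Sections 3 and 4 treat the lower and upper bounds, and Section 5 concerns seed selection. Section 6 lists open questions. The proofs appear in the appendices.

## 2 Preliminaries

A *network* is a directed graph $G=(V,E)$ on $n$ nodes, without loops, with edge weights $B=(b_{ji})$ in $[0,1]$. The *column* of a node $i$ is the vector of its nonzero incoming weights. In computational statements, all weights are rational.

### 2.1 Triggering models

A *trigger law* for a column $b\in(0,1]^d$ is a distribution $\mu$ on sets $T\subseteq[d]$ with $\mu(j\in T)=b_j$ for every $j$. These laws form a polytope $\Pi(b)$.

A *compatible model* $M$ assigns to each node $i$ a trigger law for its column. The nodes draw their trigger sets $T_i$ independently, and the edge $(j,i)$ is *live* if $j\in T_i$. A node is infected if it is reachable from the seed set $A$ along live edges. We write $\mathcal I_M(A)$ for the expected number of infected nodes. This function is monotone and submodular [13].

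The *independent law* includes the indices independently. If $\sum_j b_j\le1$, the *linear threshold law* includes at most one index.

### 2.2 Optimal bounds

Our objects of study are
$$L(A)=\min_M \mathcal I_M(A),\qquad U(A)=\max_M \mathcal I_M(A),$$
where $M$ ranges over compatible models. Theorems 4 and 5 of [14] state that
$$LB_{\rm trig}(A)\le L(A)\le U(A)\le UB(A). \tag{1}$$
Here the weight of a walk is the product of its edge weights. The bound $LB_{\rm trig}(A)$ sums, over all nodes $i$, the largest weight of a path from $A$ to $i$. The bound $UB(A)$ is the total weight of walks of length at most $n-|A|$ that start in $A$ and do not return to it.

### 2.3 Comparing trigger laws

Write $b(S)=\sum_{j\in S}b_j$, and define the *hitting function* $f_\mu(S)=\mu(T\cap S\ne\emptyset)$. Every $\mu\in\Pi(b)$ satisfies
$$\max_{j\in S}b_j\le f_\mu(S)\le\min\{1,b(S)\}. \tag{2}$$
The following comparison is implicit in the threshold formulation of [13].

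**Lemma 1.** *Suppose the law $\mu$ at one node is replaced by a law $\nu$ with $f_\nu\ge f_\mu$, possibly with different marginals. Then, for every seed set, no node's infection probability decreases.*

## 3 The optimal lower bound

In the *nested model*, each node $i$ draws an independent uniform $\tau_i\in(0,1]$ and sets $T_i=\{j:b_{ji}\ge\tau_i\}$. Its hitting functions attain the left side of (2). Applying Lemma 1 one node at a time gives the following.

**Theorem 1.** *In every network and for every $A$, the value $L(A)$ is the influence of $A$ in the nested model.*

**Example.** Let a single seed be followed by $2^{w-1}$ layers of $w$ nodes each. Join the seed to the first layer, and each layer to the next, by all possible edges, each of weight $1/2$. Then $LB_{\rm trig}\le 1+w=O(\log n)$. The bound of [5] is no larger, since it replaces a path weight $\prod_e b_e$ by $\max\{0,1-\sum_e(1-b_e)\}$.

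In the nested model, each node is *open* with probability $1/2$, meaning that all its incoming edges are live. A node is infected if it is open and every earlier layer contains an open node. This has probability at least $\frac12(1-2^{w-1}2^{-w})=\frac14$, so $L\ge n/4$.

## 4 The optimal upper bound

### 4.1 Tame columns

**Definition 1.** A column $b$ is *tame* if
$$\sum_{j:\,b_j<1}b_j\le1\qquad\text{or}\qquad\sum_{j:\,b_j<1}(1-b_j)\le1 .$$
Otherwise it is *frustrated*. We use the same words for a node with that column.

Every column with at most two entries is tame. A column with $d$ entries equal to $p$ is frustrated exactly when $1/d<p<1-1/d$.

Call $\mu\in\Pi(b)$ *dominant* if $f_\mu\ge f_\nu$ for all $\nu\in\Pi(b)$. The next lemma is the Bernoulli case of Dall'Aglio's theorem on Fréchet bounds [6]; see also [7]. We include a short proof in Appendix A.

**Lemma 2.** *A column has a dominant law if and only if it is tame. A dominant law can then be sampled efficiently. If the column sum is at most 1, the linear threshold law is dominant.*

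Together with Lemma 1, this yields the tractable half of the dichotomy.

**Theorem 2.** *If every node is tame, then for every $A$, the value $U(A)$ is the influence of $A$ in the model that uses a dominant law at each node.*

The influence of a nonempty set lies in $[1,n]$. Hence $L(A)$, and $U(A)$ in the setting of Theorem 2, may be estimated to relative error $\epsilon$, with probability at least $3/4$, from $O(n/\epsilon^2)$ simulations.

### 4.2 Frustrated columns

For a column $b$, let $\mathcal N(b)$ be the class of acyclic networks in which each column either has sum at most 1 or equals $b$ up to order. The following is our main result.

**Theorem 3.** *Fix any rational frustrated column $b$ and any $\epsilon\in(0,\frac12)$. Given a network in $\mathcal N(b)$ and a node $a$, it is NP-hard to distinguish between the following cases:*

1. *$U(\{a\})\ge n^{1-\epsilon}$;*
2. *$U(\{v\})\le n^{\epsilon}$ for every node $v$.*

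The idea of the proof is that a frustrated node cannot respond optimally to both a weak and a strong exposure. If two such nodes face the same random level of exposure and feed a common target, they do best by specializing in different levels. This encodes a maximum cut. Further copies of $b$ then amplify a constant gap into the difference between a subcritical and a supercritical cascade.

Taking $b=(p,p,p)$ with $p$ slightly above $1/3$ shows that the normalization of the linear threshold model cannot be relaxed.

**Corollary 1.** *Fix $\delta,\epsilon\in(0,1)$. Unless P = NP, no polynomial-time computable function $\widehat U$ satisfies $U(A)\le\widehat U(A)\le n^{1-\epsilon}U(A)$ on all acyclic networks with column sums at most $1+\delta$.*

Indeed, such a function would separate the two cases of Theorem 3, applied with $\epsilon/3$. Unless P = NP, every efficient refinement of $UB$ that remains valid for all triggering models is therefore far from optimal on some networks.

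### 4.3 Immunization

The networks in Theorem 3 are sensitive to small changes in transmission. We next ask how much slack restores tractability.

For $\theta\in(0,1]$, define $U^\theta(A)$ in the same way as $U(A)$, except that each frustrated node is independently *immunized* with probability $1-\theta$. An immunized node has its trigger set replaced by $\emptyset$. Let $M^\circ$ be the compatible model that uses a dominant law at each tame node and the independent law at each frustrated node.

**Theorem 4.**

*(i) In every network and for every $A$,*
$$U^{1-1/e}(A)\le\mathcal I_{M^\circ}(A)\le U(A).$$

*(ii) Fix $\theta\in(1-\frac1e,1]$ and $\epsilon\in(0,\frac12)$. Given an acyclic network with unrestricted columns and a node $a$, it is NP-hard to distinguish $U^\theta(\{a\})\ge n^{1-\epsilon}$ from $U(\{a\})\le n^\epsilon$.*

Part (i) applies the familiar correlation gap inequality [2, 4] at each node. It says that if outbreaks are small in $M^\circ$, then they are small in every compatible model after immunization at rate $1/e$. Part (ii) shows that this rate is optimal for efficient methods. Its proof combines our amplification with constructions of Feige [8] and Feige et al. [9].

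### 4.4 Closeness of bounds

When all *outgoing* weights sum to less than 1, the worst-case gap in (1) can be found exactly by an elementary argument. This answers the question of [14] in that regime.

**Theorem 5.** *If every row sum of $B$ is at most $\lambda<1$ and $|A|=k\ge1$, then*
$$\frac{U(A)}{L(A)}\le\frac{UB(A)}{LB_{\rm trig}(A)}\le\frac{k}{(1-\lambda)(k+\lambda)} .$$
*For every $k$ and $\lambda$, the ratio $U(A)/L(A)$ comes arbitrarily close to the right side for suitable symmetric $B$.*

## 5 Maximizing influence

For any triggering model that can be sampled efficiently, the greedy algorithm with simulated influences attains a $(1-\frac1e-\epsilon)$-approximation with high probability [13]. Theorems 1 and 2 therefore have the following consequence.

**Corollary 2.** *In every network, a randomized polynomial-time greedy algorithm gives a $(1-\frac1e-\epsilon)$-approximation to*
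$$\max_{|A|\le k}\ \min_M\ \mathcal I_M(A).$$
*If every node is tame, the same holds for $\max_{|A|\le k}U(A)$.*

Improving the constant is NP-hard, since networks with weights in $\{0,1\}$ already encode maximum coverage [8, 13]. Any frustrated column destroys the guarantee for $U$.

**Theorem 6.** *Fix a rational frustrated column $b$.*

*(i) There is a network in $\mathcal N(b)$ on which $U$ is not submodular.*

*(ii) Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, in every network of $\mathcal N(b)$, a node $v$ with $U(\{v\})\ge n^{-(1-\epsilon)}\max_uU(\{u\})$.*

## 6 Discussion

We have identified the best lower bound on influence that the edge probabilities allow, and classified the node types for which the best upper bound is tractable. The proof of Theorem 3 uses linear threshold nodes with carefully chosen weights. We do not know whether its conclusion persists when all edges have the same weight, or when $B$ is symmetric. It would also be interesting to determine the threshold in Theorem 4 when the column sums are bounded.

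## Appendix A. Proofs of Lemmas 1 and 2 and Theorem 5

**Proof of Lemma 1.** Let $i$ be the node whose law changes. We may assume $i\notin A$. Condition on all other trigger sets. Let $S$ be the infected set when $T_i=\emptyset$, and let $S'\supseteq S$ be the infected set when $i$ is added to the seeds. Neither set depends on $T_i$. The actual infected set is $S'$ if $T_i$ meets $S$, and $S$ otherwise. The first alternative is at least as likely under $\nu$ as under $\mu$. ∎

**Proof of Lemma 2.** Call $j$ *fractional* if $b_j<1$. All other indices always lie in $T$.

If the first inequality of Definition 1 holds, let $T$ contain at most one fractional index, choosing $j$ with probability $b_j$. If the second holds, let $T$ omit at most one, choosing $j$ with probability $1-b_j$. In both cases, $f_\mu(S)\in\{1,b(S)\}$ for every $S$. By (2), $\mu$ is dominant.

Conversely, suppose $\mu$ is dominant. We may assume there are at least three fractional indices. Let $E_j=\{j\in T\}$, and ignore null events. Each pair of entries is tame, and a law for the pair extends to a law for $b$ by adding the other indices independently. Hence $\mu(E_j\cup E_k)=\min\{1,b_j+b_k\}$. So every pair of fractional indices is *disjoint*, meaning $E_j\cap E_k=\emptyset$, or *covering*, meaning $E_j\cup E_k$ is certain.

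Suppose $\{j,k\}$ is disjoint and $\{j,l\}$ is covering, with $k\ne l$. Then $E_k\subseteq E_l$. Since $b_k>0$ and $b_l<1$, the pair $\{k,l\}$ is neither disjoint nor covering, a contradiction.

Thus, if one pair is disjoint, so is every pair meeting it, and hence so is every pair. This gives the first inequality of Definition 1. Otherwise all pairs are covering. The complements of the $E_j$ are then disjoint, which gives the second. ∎

**Proof of Theorem 5.** Let $w=\max_{a\in A}\sum_{i\notin A}b_{ai}\le\lambda$. Paths of length at most 1 give $LB_{\rm trig}(A)\ge k+w$. Summing walks by length gives $UB(A)\le k+kw/(1-\lambda)$. The ratio of the second expression to the first is nondecreasing in $w$, and its value at $w=\lambda$ is the stated bound.

For sharpness, take the complete directed graph with all weights $\lambda/(n-1)$, and let $n\to\infty$. By Theorem 1,
$$L(A)=k+(n-k)\frac{\lambda}{n-1}\to k+\lambda.$$
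The linear threshold model is compatible. Its influence is at least the total weight of paths that start in $A$ and do not return to it [14, Theorem 2]. For each fixed $m$, the paths of length $m$ have total weight tending to $k\lambda^m$. Hence $\liminf U(A)\ge k/(1-\lambda)$. ∎

## Appendix B. Amplification

A *channel* $C$ is an acyclic network with an *input* node, which has no incoming edges, and a different *output* node. It *transmits* if there is a live path from input to output. Let $\operatorname{val}(C)$ be the largest transmission probability over compatible models. Let $\operatorname{val}^\theta(C)$ be the same quantity with immunization as in Section 4.3.

We will join channels by identifying the input of a copy with another node. The transmission events of different copies then depend on the trigger sets of disjoint sets of nodes. They are therefore independent, and their laws may be chosen separately. In particular, both $\operatorname{val}$ and $\operatorname{val}^\theta$ multiply under series composition.

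The next lemma is in the spirit of Moore and Shannon [17].

**Lemma 3.** *Fix $0<p_0<p_1\le1$, $\epsilon\in(0,\frac12)$, $\theta\in(0,1]$, and a rational column $c$ with sum $s>1$. Assume that $\theta=1$ or that $c$ is tame. A channel $C$ can be transformed in polynomial time into an acyclic network with a node $a$ such that:*

1. *if $\operatorname{val}^\theta(C)\ge p_1$, then $U^\theta(\{a\})\ge n^{1-\epsilon}$;*
2. *if $\operatorname{val}(C)\le p_0$, then $U(\{v\})\le n^\epsilon$ for all $v$.*

*Each column of the network is a column of $C$, equals $c$, or has at most one entry. The size $n$ depends only on the number of nodes of $C$, and is at least that number.*

*Proof.* For a channel $D$, form $\operatorname{Fan}(D)$ as follows. Take one copy of $D$ for each entry of $c$, identify their inputs, and let their outputs feed a new output node with column $c$. The union bound gives
$$\operatorname{val}(\operatorname{Fan}(D))\le s\operatorname{val}(D).$$
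The new node is never immunized. Giving it the independent law shows that
$$\operatorname{val}^\theta(\operatorname{Fan}(D))\ge g(\operatorname{val}^\theta(D)),\qquad g(x)=1-\prod_j(1-c_jx).$$
The function $g$ is increasing on $[0,1]$, with $g(0)=0$ and $g'(0)=s$.

Choose an integer $h$ with $p_1s^h>1$, and then a rational $w\in(0,1)$ with
$$wp_0s^h<1<wp_1s^h .$$
Let $D_0$ be a single edge of weight 1. Let $D_{m+1}$ be the series composition of $\operatorname{Fan}^h(D_m)$, a copy of $C$, and an edge of weight $w$.

In case 2, induction gives $\operatorname{val}(D_m)\le(wp_0s^h)^m$. In case 1, we have $\operatorname{val}^\theta(D_{m+1})\ge\Phi(\operatorname{val}^\theta(D_m))$, where $\Phi=wp_1\,g^{\circ h}$. Since $\Phi(0)=0$ and $\Phi'(0)>1$, there is a constant $x_*\in(0,1)$ with $\Phi(x_*)\ge x_*$. As $\Phi$ is increasing, $\operatorname{val}^\theta(D_m)\ge x_*$ for every $m$.

Choose an integer $\Delta\ge2$ with $\Delta^{\epsilon/2}\ge1/x_*$, and then $m\ge1$ with $(wp_0s^h)^m\le1/(2\Delta)$. Both are constants, so the number $N$ of nodes of $D_m$ is linear in that of $C$.

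Let $R$ be the least integer with $\Delta^{R\epsilon/2}\ge3\Delta N$. Take a complete $\Delta$-ary tree of depth $R$ with root $a$. Replace each edge by a copy of $D_m$ directed away from the root. Then $n$ is polynomial in $N$, and
$$\Delta^R\le n\le2N\Delta^R\le\Delta^{R(1+\epsilon/2)} .$$

In case 1, counting infected leaves gives
$$U^\theta(\{a\})\ge(\Delta x_*)^R\ge\Delta^{R(1-\epsilon/2)}\ge n^{1-\epsilon}.$$

In case 2, fix any compatible model. A seed at a tree vertex infects at most $\sum_{j\ge0}2^{-j}=2$ tree vertices in expectation. Each of these accounts for at most $\Delta N$ nodes, namely itself and the copies leaving it. So the influence is at most $2\Delta N$. A seed inside a copy infects at most the $N$ nodes of that copy, together with those reached from its output. Every single seed therefore has influence at most $3\Delta N\le n^\epsilon$. ∎

## Appendix C. Proofs of Theorems 3 and 6

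Fix a rational frustrated column $b\in(0,1]^d$. Its sum $s$ exceeds 1.

By Lemmas 1 and 2, when maximizing we may assume that every node with column sum at most 1 uses the linear threshold law. In an acyclic network, given the states of the earlier nodes in a topological order, such a node (if not a seed) is infected with probability equal to the total weight from its infected in-neighbors.

### C.1 Two levels of exposure

For $\mu\in\Pi(b)$ and $q\in[0,1]^d$, let
$$F_\mu(q)=1-\mathbb E_{T\sim\mu}\prod_{j\in T}(1-q_j).$$
This is the infection probability of a node with law $\mu$ whose in-neighbors are infected independently with probabilities $q_j$. At the indicator vector of a set $S$, it equals $f_\mu(S)$.

**Lemma 4.** *There are rational $q^0,q^1\in(0,1)^d$, with $q^0_j<q^1_j$ for all $j$, such that no point of the polygon*
$$P=\{(F_\mu(q^0),F_\mu(q^1)):\mu\in\Pi(b)\}$$
*maximizes both coordinates.*

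*Proof.* Let $F_1,\dots,F_m$ be the distinct polynomials arising from the vertices of $\Pi(b)$. Every $F_\mu$ is a convex combination of them. Call a rational $q\in(0,1)^d$ *generic* if $F_1(q),\dots,F_m(q)$ are distinct, and call the polynomial with the largest value its *winner*. Generic points are dense in the cube.

If all generic points had the same winner, then by continuity that polynomial would dominate every $F_\mu$ on $[0,1]^d$. Evaluating at indicator vectors would give a dominant law, contrary to Lemma 2.

So two generic points have different winners. Choose a generic $q^0$ strictly below both in every coordinate. Let $q^1$ be one of the two whose winner differs from that of $q^0$. A convex combination that is maximal at $q^0$ puts all its weight on the winner of $q^0$, so it is not maximal at $q^1$. ∎

For $x=(x_0,x_1)\in P$ and $r\in[0,1]$, let
$$\ell_r(x)=(1-r)x_0+rx_1,\qquad m(r)=\max_{x\in P}\ell_r(x).$$
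The function $m$ is convex and piecewise linear. By Lemma 4,
$$2m(\tfrac12)<m(0)+m(1). \tag{3}$$
Hence $m$ has a breakpoint $r_0\in(0,1)$. Since $P$ lies in the plane, $\ell_{r_0}$ is maximized at exactly two vertices $\alpha,\beta$ of $P$, which are rational. Since $\ell_{r_0}(\alpha)=\ell_{r_0}(\beta)$, the differences $\alpha_0-\beta_0$ and $\alpha_1-\beta_1$ are nonzero and have opposite signs.

### C.2 Two gadgets

**Sensors.** A *sensor* on two nodes $a,z$ is a node with column $b$ whose in-neighbors are $d$ new nodes, called its *ports*. Port $j$ has weight $q^0_j$ from $a$ and weight $q^1_j-q^0_j$ from $z$.

Suppose $a$ is a seed, and let $\sigma\in\{0,1\}$ indicate whether $z$ is infected. Given $\sigma$, the ports are infected independently with probabilities $q^\sigma_j$. Choosing the sensor's law thus amounts to choosing a point $x\in P$, and the sensor is then infected with conditional probability $x_\sigma$. Different sensors on $a,z$ are conditionally independent given $\sigma$.

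**Comparators.** Let $t\in(0,\frac12)$ be rational. A *comparator* on two nodes is a node with column $b$ and $d$ new ports. Each port has weight $t$ from each of the two nodes.

Let $X,X'$ be the infection indicators of the two nodes. Given these, the comparator is infected with probability
$$1-\mathbb E(1-y)^{|T|},\qquad y=t(X+X').$$
Every law in $\Pi(b)$ has $\mathbb E|T|=s$. By convexity of $k\mapsto(1-y)^k$, any law with $|T|\in\{\lfloor s\rfloor,\lceil s\rceil\}$ maximizes this probability for all $y$ at once.

Systematic sampling [16] provides such a law. Divide $[0,s)$ into consecutive half-open intervals of lengths $b_j$, and select those that meet $\tau+\mathbb Z$, where $\tau$ is uniform on $[0,1)$.

Let $\varphi(y)=1-\mathbb E(1-y)^{|T|}$ under this law. Then $\varphi(0)=0$ and $\varphi'(0)=s$. Since $s>1$, we also have $\varphi''(0)=-\mathbb E[|T|(|T|-1)]<0$. Therefore
$$\gamma:=2-\frac{\varphi(2t)}{\varphi(t)}$$
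is positive for small $t$, and tends to 0 as $t\to0$. The optimal conditional infection probability of the comparator is
$$\varphi(t(X+X'))=\varphi(t)\,(X+X'-\gamma XX'). \tag{4}$$

### C.3 Choice of constants

For $x,y\in P$, define
$$H(x,y)=(1-r)(x_0+y_0-\gamma x_0y_0)+r(x_1+y_1-\gamma x_1y_1).$$
We choose $r$ so that $H(\alpha,\alpha)=H(\beta,\beta)$. This equation reads $(1-r)D_0+rD_1=0$, where
$$D_\sigma=(\alpha_\sigma-\beta_\sigma)\bigl(2-\gamma(\alpha_\sigma+\beta_\sigma)\bigr).$$
For $\gamma<1$, the numbers $D_0$ and $D_1$ have opposite signs. So $r=D_0/(D_0-D_1)$ is a rational number in $(0,1)$.

As $t\to0$, we have $r\to r_0$, and $H(x,y)\to\ell_{r_0}(x)+\ell_{r_0}(y)$ uniformly on $P\times P$. We may therefore fix $t$ so small that $0<\gamma<1$ and
$$H(x,y)<H(\alpha,y)\quad\text{for all } y\in P \text{ and all vertices } x\notin\{\alpha,\beta\} \text{ of } P. \tag{5}$$
Write $H_0=H(\alpha,\alpha)=H(\beta,\beta)$. Expanding $H(\alpha,\beta)-\frac12\bigl(H(\alpha,\alpha)+H(\beta,\beta)\bigr)$ gives
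$$H(\alpha,\beta)=H_0+\kappa,\qquad \kappa=\frac\gamma2\Bigl[(1-r)(\alpha_0-\beta_0)^2+r(\alpha_1-\beta_1)^2\Bigr]>0. \tag{6}$$
All these constants depend only on $b$.

### C.4 Proof of Theorem 3

For a loopless undirected graph $\Gamma$, let $\operatorname{mc}(\Gamma)$ be the largest fraction of edges in a cut. There are constants $0<c_0<c_1<1$ for which it is NP-hard to distinguish $\operatorname{mc}(\Gamma)\ge c_1$ from $\operatorname{mc}(\Gamma)\le c_0$ [11].

Build a channel $C_\Gamma\in\mathcal N(b)$ from the following parts:

- an input $a$, and a node $z$ with weight $r$ from $a$;
- a sensor on $a,z$ for each vertex of $\Gamma$;
- a comparator on the sensors of $u$ and $v$ for each edge $uv$ of $\Gamma$;
- an output with weight $1/|E(\Gamma)|$ from each comparator.

Suppose the sensor of $u$ uses the point $x^u\in P$, and the comparators use their optimal law. Conditioning on the state of $z$ and applying (4), the transmission probability is
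$$\frac{\varphi(t)}{|E(\Gamma)|}\sum_{uv\in E(\Gamma)}H(x^u,x^v).$$
This is affine in each $x^u$, so its maximum is attained with every $x^u$ a vertex of $P$. By (5) and the symmetry of $H$, we may take every $x^u\in\{\alpha,\beta\}$. By (6),
$$\operatorname{val}(C_\Gamma)=\varphi(t)\bigl(H_0+\kappa\operatorname{mc}(\Gamma)\bigr).$$
Apply Lemma 3 with $\theta=1$, $c=b$, and $p_i=\varphi(t)(H_0+\kappa c_i)$ for $i=0,1$. The resulting network lies in $\mathcal N(b)$ and has the required gap. ∎

### C.5 Proof of Theorem 6

(i) Take three nodes $a,a_1,a_2$ without incoming edges. Add a node $z$ with weight $1/2$ from each of $a_1,a_2$, and one sensor on $a,z$. For $J\subseteq\{a_1,a_2\}$, the node $z$ is infected with probability $\rho=|J|/2$, so
$$U(\{a\}\cup J)=1+|J|+\rho+\sum_j\bigl(q^0_j+\rho(q^1_j-q^0_j)\bigr)+m(\rho).$$
All terms but the last are affine in $|J|$. By (3),
$$U(\{a\})+U(\{a,a_1,a_2\})>U(\{a,a_1\})+U(\{a,a_2\}).$$

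(ii) We use the self-reducibility of satisfiability. Given a formula, set its first variable to 0 and to 1, and reduce each resulting formula to a channel as in Section C.4. Pad the two channels with isolated nodes to the same, sufficiently large, size. Lemma 3, applied with $\epsilon/3$, gives two networks of the same size $n'$.

Run the supposed algorithm on their disjoint union. If exactly one of the two formulas is satisfiable, the returned node must lie in its network, because $(n')^{1-2\epsilon/3}>(2n')^{1-\epsilon}$. Keeping the formula whose network contains the returned node therefore preserves satisfiability. Repeating this for each variable decides satisfiability in polynomial time. ∎

## Appendix D. Proof of Theorem 4

### D.1 Part (i)

The second inequality holds because $M^\circ$ is compatible. For the first, consider any compatible model with immunization at rate $1/e$. By (2), its hitting function at a frustrated node is at most
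$$\Bigl(1-\frac1e\Bigr)\min\{1,b(S)\}\le1-e^{-b(S)}\le1-\prod_{j\in S}(1-b_j).$$
The right side is the hitting function of the independent law. At tame nodes, $M^\circ$ uses a dominant law. Now apply Lemma 1 at every node. ∎

### D.2 Part (ii)

We use a covering construction in the style of [8], with the symmetry of 3-colorings exploited as in [9].

**A two-prover game.** For some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs $\Gamma$ (the *yes case*) from graphs in which every 3-coloring leaves at least a $\delta$ fraction of edges monochromatic (the *no case*) [18].

Choose $\ell$ independent uniform edges of $\Gamma$, forming a tuple $u$. Choose a uniform endpoint of each, forming a tuple $v$. The first prover sees $u$ and assigns distinct colors to the two ends of each edge, so it has $6^\ell$ possible answers $\xi$. The second prover sees $v$ and answers with an element of $[3]^\ell$. They win if this element equals $\pi_{u,v}(\xi)$, the tuple of colors that $\xi$ gives to the chosen endpoints.

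In the no case, the winning probability for $\ell=1$ is at most $1-\delta/2$. By the parallel repetition theorem [19], for every $\zeta>0$ there is a constant $\ell$ for which it is at most $\zeta$. Shared or private randomness does not increase it.

**A random set of ports.** Let the *ports* be all pairs $(u,\xi)$, and let $b$ be the column with entry $6^{-\ell}$ for each port. For a constant integer $K\ge2$, draw an outcome $\omega=(v,u_1,\dots,u_K,\psi)$ as follows:

- draw $v$ as in the game;
- draw $u_1,\dots,u_K$ independently from the law of $u$ given $v$;
- draw an independent uniform function $\psi:[3]^\ell\to[K]$.

Set
$$S(\omega)=\{(u_i,\xi): i\in[K],\ \psi(\pi_{u_i,v}(\xi))=i\}.$$
There are polynomially many outcomes, and their probabilities are computable in polynomial time.

*Yes case.* Take a proper coloring, and permute its colors uniformly and independently in each of the $\ell$ coordinates. Let $\xi_u$ be the resulting answer to $u$, and let $T$ consist of the ports $(u,\xi_u)$. Each $\xi_u$ is uniform, so the law of $T$ lies in $\Pi(b)$. For any $\omega$, all the tuples $\pi_{u_i,v}(\xi_{u_i})$ equal one tuple $\chi$. For $i=\psi(\chi)$, the port $(u_i,\xi_{u_i})$ lies in $S(\omega)$. Thus $T$ meets every $S(\omega)$.

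*No case.* Let $T$ have any law in $\Pi(b)$ and be independent of $\omega$. Put
$$T_u=\{\xi:(u,\xi)\in T\},\qquad Q_i=\pi_{u_i,v}(T_{u_i}).$$
Then $\mathbb E|T_u|=1$ for every $u$. By Markov's inequality, for any $J\ge1$, some $|T_{u_i}|$ exceeds $J$ with probability at most $K/J$.

For $i\ne j$, we claim that
$$\mathbb P\bigl(Q_i\cap Q_j\ne\emptyset,\ |T_{u_i}|\le J,\ |T_{u_j}|\le J\bigr)\le J^2\zeta. \tag{7}$$
To see this, let the provers share $T$. The first answers with a uniform element of $T_u$. The second draws $u'$ from the law of $u$ given $v$, and answers with the image under $\pi_{u',v}$ of a uniform element of $T_{u'}$. A prover whose set is empty answers arbitrarily. Since $(u,v,u')$ has the law of $(u_i,v,u_j)$, they win with probability at least $J^{-2}$ times the left side of (7). This proves the claim.

The sets $Q_i$ are therefore pairwise disjoint except with probability $K/J+K^2J^2\zeta$. The set $T$ misses $S(\omega)$ exactly when, for every $i$, the function $\psi$ avoids the value $i$ on $Q_i$. When the $Q_i$ are disjoint, the probability of this over $\psi$ is
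$$(1-1/K)^{\sum_i|Q_i|}\ge(1-1/K)^{\sum_i|T_{u_i}|}.$$
Since $\mathbb E\sum_i|T_{u_i}|=K$, Jensen's inequality gives
$$\mathbb P\bigl(T\cap S(\omega)\ne\emptyset\bigr)\le1-(1-1/K)^K+K/J+K^2J^2\zeta. \tag{8}$$
Fix $\theta'\in(1-\frac1e,\theta)$. Choose $K$, then $J$, then $\zeta$, so that the right side of (8) is at most $\theta'$.

**The channel.** Choose a rational $\eta\in(0,1)$ with $\theta(1-\eta/2)>\theta'$. For each outcome $\omega$, create a node with weight $\eta\,\mathbb P(\omega)$ from the input. Join it by edges of weight 1 to the ports in $S(\omega)$. The output has column $b$ on the ports. Every node other than the output is tame.

In the yes case, use the law of $T$ constructed above. The channel transmits whenever some outcome node is infected and the output is not immunized. Hence
$$\operatorname{val}^\theta\ge\theta(1-e^{-\eta})\ge\theta\eta(1-\eta/2)=:p_1 .$$
In the no case, a union bound over the outcome nodes and (8) give
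$$\operatorname{val}\le\eta\theta'=:p_0<p_1 .$$
Lemma 3, applied with the tame column $c=(1,1)$, completes the proof. ∎
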